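\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Hole}{\mathsf{Hole}}
\newcommand{\Rips}{\mathrm{Rips}}
\newcommand{\Cech}{\mathrm{\check Cech}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pr}{\mathrm{pr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Scalar field analysis beyond the majority condition:\\ a dimension threshold for outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

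\begin{abstract}
We want to recover the persistence diagram of a Lipschitz function on an unknown closed $d$-manifold from a sample with adversarial outliers and holes. Known methods need the correct points to prevail over such outliers in number or in density. We show that the outliers may be arbitrarily dense, and may form almost all of the sample, if their \emph{dimension} is small enough, and we determine the threshold.

Fix a sampling scale $\eps$ and a fault scale $R$ that is large compared to $\eps$ and small compared to the reach. Suppose that, between these scales, the outliers have covering dimension less than $a$ and the holes have covering dimension less than $b$, apart from $N$ balls of radius $\eps$ in each ball of radius $R$. If $a+b\le d$ and $N$ is at most a small constant times $(R/\eps)^{d-a-b}$, a homological analogue of the median filter recovers the diagram, in polynomial time for fixed $d$. Its error has optimal order when $a+b\ge1$. If $a+b>d$, or if $N$ exceeds a large constant (depending on the manifold) times the same quantity, then any two fields on the manifold can produce the same data.
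\end{abstract}

\section{Introduction}

A storm damages a network of temperature sensors in patches. Inside a patch every reading may be wrong, and working sensors may survive only along thin corridors between the patches. Nobody knows which sensors these are. Do the readings still determine the topology of the temperature field?

In scalar field analysis, a function $f$ on an unknown manifold $\M\subset\R^D$ is observed on a finite set $P$, and one estimates the persistence diagram of its sub-level sets. Chazal, Guibas, Oudot and Skraba~\cite{CGOS} solved this problem for bounded noise. Buchet, Chazal, Dey, Fan, Oudot and Wang~\cite{BCDFOW} allowed outliers in both positions and values, under two conditions. The sample must be denser on $\M$ than away from it, and each point near $\M$ must have a majority of accurate values among its $k$ nearest neighbors. A density filter and a median filter then clean the data.

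Conditions of this kind look unavoidable against an adversary, and the density condition is taken as evident in~\cite{BDWW}. But counting is only one way to tell signal from noise. Isolated patches, however many sensors they contain, cannot imitate a network of corridors that runs across the domain. This paper determines how far that observation goes.

\paragraph*{Contributions.}
Let $\M$ be a closed smooth $d$-manifold of reach at least $\tau$, and let $f$ be $c$-Lipschitz. A sample point is \emph{accurate} if it is within $\eps$ of $\M$ and its value is right up to $s$. All other points are \emph{outliers}. The points of $\M$ with no accurate point within $\eps$ are \emph{holes}. Fix a scale $R$ with $C\eps\le R\le\tau/C$. Here $C$ is a large constant, which depends only on $d$ in the upper bounds and on the manifolds in the lower bounds.

The \emph{weight} of a set is its covering dimension between the scales $\eps$ and $R$, plus one. For instance, a union of separated clusters of diameter at most $R$ has weight one. We assume that the outliers have weight at most $a$ and the holes weight at most $b$, apart from a remainder covered by $N$ balls of radius $\eps$ in each ball of radius $R$. We prove that the threshold for recovery is
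\begin{equation}\label{eq:threshold}
a+b\le d\qquad\text{and}\qquad N\lesssim (R/\eps)^{\,d-a-b}.
\end{equation}
\begin{enumerate}
\item If $a+b\le d$ and $N\le (R/\eps)^{d-a-b}/C$, an algorithm that is given $d,a,b,\eps,R$ computes the diagram with bottleneck error at most $s+3000\,d\,cR$. It uses $|P|^{O(d)}$ operations on the values and pairwise distances (Theorem~\ref{thm:main}). When $a+b\ge1$, no algorithm can guarantee less than $s+cR/4$ (Proposition~\ref{prop:error}).
\item If $a+b>d$ or $N\ge C(R/\eps)^{d-a-b}$, any two fields have a common sample, even on different manifolds (Theorem~\ref{thm:lower}).
\item Under the conditions of item 1, suppose also that $f$ is smooth and $1$-Lipschitz, that its graph has reach at least $\tau$, that $\tau$ is known and that $s\le\eps$. Then the error improves to $O(\eps+R^2/\tau)$ (Theorem~\ref{thm:smooth}). Faults of size up to $\sqrt{\eps\tau}$ thus leave the error at the order $\eps$ of the noise allowed on the accurate points.
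\end{enumerate}
A sensor with a wrong value is both an outlier and a potential hole. For such faults with weight $w$ and $N=0$, the threshold becomes $2w\le d$: half of the dimension takes the place of half of the sample (Corollary~\ref{cor:half}). For $d\ge2$ this admits fault patterns that spare only a fraction $O((\eps/R)^{\lfloor d/2\rfloor})$ of a fixed manifold.

The main tool is a test on point sets that the outliers alone cannot pass, and that the accurate points pass everywhere. It cuts a window into parallel slabs, looks for a relative $a$-cycle across each slab, and takes a majority vote among the slabs. The denoised value at a point is the first level at which the nearby sub-level set passes. This filter can also be run after those of~\cite{BCDFOW}. The hypotheses of~\cite{BCDFOW} may then fail on sets as large as~\eqref{eq:threshold} permits, and its combined guarantee is, up to constants depending on $d$, the case where these sets are empty (Appendix~\ref{app:models}).

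\paragraph*{Related work.}
Most robust topological inference controls the mass of the noise. This is the case for the distance to a measure~\cite{CCM,Anai} and its Huberized version~\cite{MD}, decluttering~\cite{BDWW}, median-of-means filtrations~\cite{VSFK} and density-sensitive bifiltrations~\cite{BL}. Roos Hoefgeest and Slot~\cite{RS} certify features against a given number of outliers. For scalar fields, Andr\'e et al.~\cite{ALLO} extend~\cite{CGOS} to vector values, and Andrianirina and Carri\`ere~\cite{AC} handle isolated outliers that a given score singles out. A majority of outliers is known to be tolerable when they are random or oblivious~\cite{ADHT,BRSSW,DNS}. We know of no earlier guarantee for persistence diagrams that allows a majority of unidentified, arbitrarily dense outliers with adversarial values.

Several of our ingredients are classical. Weight is a discrete form of Urysohn width, and the maps to polyhedra in Section~\ref{sec:test} go back to Alexandrov; see~\cite{Gromov}. On a known domain and for $N=0$, the fact that the data determine the field approximately follows from the Lebesgue covering theorem, a relative of the Hex theorem~\cite{Gale}. The exponent in~\eqref{eq:threshold} is akin to those in the waist theorems for colorings of the cube~\cite{Karasev,Matdinov}. Our lower bound uses the standard coloring of a grid by the dimension of its faces, which also limits quantum codes~\cite{BPT}. Crossing paths and large connected sets appear in Byzantine quorum systems~\cite{MRW}, path openings of images~\cite{HBT}, cluster detection~\cite{AG} and Aarnes's topological version of the median~\cite{Aarnes}. Applying a monotone test to all level sets is the principle of stack filters~\cite{WCG}. What is new here is the sampling condition, the efficient test in all dimensions on an unknown manifold, and the matching bounds.

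\section{Preliminaries}\label{sec:prelim}

Distances are Euclidean and balls $B(x,r)$ are closed, unless stated otherwise. Constants in $O(\cdot)$ depend only on $d$, except in Section~\ref{sec:lower} and for the random bursts of Appendix~\ref{app:models}.

\paragraph*{Manifolds and reach.}
Throughout, $\M\subset\R^D$ is a nonempty compact smooth submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. The nearest point projection $\pi$ is defined and continuous at distance less than $\tau$ from $\M$. The function $f:\M\to\R$ is $c$-Lipschitz for the geodesic distance $d_\M$. For $x,y\in\M$ and $T=T_x\M$, we use three standard facts.
\begin{itemize}
\item[(R1)] $\dist(y,x+T)\le|y-x|^2/(2\tau)$ \cite[Theorem 4.18]{Federer}.
\item[(R2)] If $|x-y|\le\tau/2$, then $d_\M(x,y)\le2|x-y|$ \cite[Proposition 6.3]{NSW}.
\item[(R3)] There is a smooth map $\psi:\{t\in T:|t|<\tau/8\}\to T^\perp$ with $x+t+\psi(t)\in\M$, $\psi(0)=0$ and $\|D\psi(t)\|\le2|t|/\tau$. In particular $|\psi(t)|\le|t|^2/\tau$.
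\end{itemize}
For (R3), lift the rays of $T$ to $\M$. The second fundamental form has norm at most $1/\tau$ \cite[Proposition 6.1]{NSW}. So after arc length $l$ the tangent space has turned by at most $l/\tau$, and $\sin(l/\tau)\le|t|/\tau$.

\paragraph*{Frames.}
A \emph{frame} is a point $o$ together with orthonormal vectors $e_1,\dots,e_d$. Affinely independent points $q_0,\dots,q_d$ define a frame with origin $q_0$, by applying Gram--Schmidt to the vectors $q_i-q_0$. We call $q_0,\dots,q_d$ \emph{$\ell$-spread} if, for some frame, they lie within $\ell/(4\sqrt d)$ of $o,o+\ell e_1,\dots,o+\ell e_d$ respectively.

\begin{lemma}\label{lem:plane}
Let $q_0,\dots,q_d$ be $\ell$-spread. Then they are affinely independent. Suppose that they lie within $\eta$ of $\M$ and within $\eta$ of an affine $d$-plane $E$. Put $\Delta=\eta+\ell^2/\tau$, and assume that $\Delta/\ell$ is below a small constant depending on $d$. Then:
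\begin{enumerate}
\item[(i)] every point of $\M\cap B(q_0,3\ell)$ is within $O(\Delta)$ of $E$;
\item[(ii)] there is a smooth map $E\cap B(q_0,3\ell)\to\M$ that moves each point by $O(\Delta)$, orthogonally to $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix with columns $q_i-q_0$ is within $\ell/2$, in operator norm, of the matrix with columns $\ell e_i$. Its least singular value is therefore at least $\ell/2$. For the projections $q_i'$ of the $q_i$ onto $E$, the corresponding value is at least $\ell/4$.

Let $x=\pi(q_0)$ and $T=T_x\M$. By (R1), all $q_i'$ are within $O(\Delta)$ of $x+T$. So every unit vector parallel to $E$ is within $O(\Delta/\ell)$ of $T$. The dimensions are equal, so the orthogonal projectors onto the two directions satisfy $\|\Pi_E-\Pi_T\|=O(\Delta/\ell)$. Also $\dist(x,E)\le2\eta$. Together with (R1), this puts all of $\M\cap B(x,9\ell)$ within $O(\Delta)$ of $E$, which proves (i).

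For $t\in T$ with $|t|\le8\ell$, let $\theta(t)$ be the projection of $x+t+\psi(t)$ onto $E$. The derivative of $\theta$ is within $O(\ell/\tau)$ of the fixed linear map $\Pi_E|_T$, whose singular values are $1-O(\Delta/\ell)$. Hence $\theta$ is a diffeomorphism onto a set that contains $E\cap B(\theta(0),4\ell)$. Since $|\theta(0)-q_0|\le3\eta$, the map $\theta(t)\mapsto x+t+\psi(t)$ satisfies (ii).
\end{proof}

\paragraph*{Persistence and nested pairs.}
Homology has coefficients in $\Z/2$. Let $F_\alpha=f^{-1}((-\infty,\alpha])$. The module $\{H_*(F_\alpha)\}$ is q-tame, and $\Dgm(f)$ denotes its diagram in degrees $0,\dots,d$. Two q-tame modules that are $e$-interleaved have diagrams at bottleneck distance $d_B\le e$~\cite{CDGO}. The complex $\Rips_\delta(S)$ consists of the subsets of $S$ of diameter at most $\delta$. We need the following variant of the nested pair results of~\cite{CGOS,BCDFOW}.

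\begin{lemma}\label{lem:nested}
Let $L\subset\R^D$ be finite, let $\hat f:L\to\R$, and let $0<h\le\tau/50$ and $\sigma\ge0$. Assume:
\begin{enumerate}
\item[(A)] for each $p\in L$ there is $x\in\M$ with $|p-x|\le h$ and $f(x)\le\hat f(p)+\sigma$;
\item[(B)] for each $x\in\M$ there is $p\in L$ with $|p-x|\le h$ and $\hat f(p)\le f(x)+\sigma$.
\end{enumerate}
Put $L_\alpha=\{p\in L:\hat f(p)\le\alpha\}$. Then the diagram of the module
\[
V_\alpha=\mathrm{im}\big(H_*(\Rips_{2h}(L_\alpha))\to H_*(\Rips_{10h}(L_\alpha))\big)
\]
is within $e=\sigma+44ch$ of $\Dgm(f)$.
\end{lemma}

\begin{proof}
Let $L_\alpha^r$ be the union of the balls of radius $r$ centered on $L_\alpha$, and let $\Cech_r(L_\alpha)$ be their nerve. The two have the same homology, naturally in $r$ and $\alpha$~\cite{BKRR}. Moreover $\Cech_r\subset\Rips_{2r}\subset\Cech_{2r}$.

By (B), $F_\alpha\subset L^h_{\alpha+e}$. Let $p\in L_\alpha$ and $z\in B(p,10h)$, and take $x$ as in (A). Then $|\pi(z)-x|\le22h$, so $\pi(z)\in F_{\alpha+e}$ by (R2). We obtain two families of maps, natural in $\alpha$:
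\begin{align*}
i&:H_*(F_\alpha)\to H_*(L^h_{\alpha+e})\to H_*(\Rips_{2h}(L_{\alpha+e}))\to V_{\alpha+e},\\
j&:V_\alpha\subset H_*(\Rips_{10h}(L_\alpha))\to H_*(L_\alpha^{10h})\xrightarrow{\pi_*}H_*(F_{\alpha+e}).
\end{align*}
Since $\pi$ fixes $\M$, the map $j\circ i$ is induced by inclusion. A class of $V_\alpha$ comes from $\Rips_{2h}(L_\alpha)$, hence from $L_\alpha^{2h}$. On that set $\pi$ moves points by at most $3h$, so it is homotopic to the inclusion inside $L_{\alpha+2e}^{5h}$. As $\Cech_{5h}\subset\Rips_{10h}$, the map $i\circ j$ is the structure map $V_\alpha\to V_{\alpha+2e}$. The modules are thus $e$-interleaved.
\end{proof}

\section{Outliers of Small Dimension}\label{sec:model}

\paragraph*{Motivating examples.}
Divide a surface into cells of diameter at most $R$, separated by corridors whose width is a few times $\eps$. Let all sensors inside the cells fail. Almost every reading is wrong, but at scale $R$ the faulty set looks like a collection of points. It has dimension zero, while the corridors have dimension one.

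For a geometric example, add to a well sampled surface some separated filaments that carry far more points than the surface does. A density filter prefers the filaments. Yet they have dimension one, and the surface has dimension two.

\paragraph*{Sampling condition.}
Fix scales $0<\eps\le R$ and a precision $s\ge0$.

\begin{definition}
Let $w\ge0$ be an integer and $N\ge0$ a real number. A set $S\subset\R^D$
\begin{itemize}
\item has \emph{weight at most $w$} if it has a finite partition into parts of diameter at most $R$, such that each subset of $S$ of diameter at most $3\eps$ meets at most $w$ parts;
\item is \emph{$N$-sparse} if its intersection with each ball of radius $R$ is covered by at most $N$ balls of radius $\eps$;
\item is \emph{$(w,N)$-thin} if it is the union of a set of weight at most $w$ and an $N$-sparse set.
\end{itemize}
\end{definition}

Only the empty set has weight $0$. The faulty cells above have weight $1$, and the filaments, cut into arcs, have weight $2$. All three properties pass to subsets, and weight is subadditive under unions. For $w\ge1$ or $N\ge1$, they put no bound on the number of points.

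Given a finite set $P\subset\R^D$ and observed values $\tilde f:P\to\R$, define
\begin{gather*}
\Acc=\{p\in P:\ \dist(p,\M)\le\eps,\ |\tilde f(p)-f(\pi(p))|\le s\},\\
\Out=P\setminus\Acc,\qquad \Hole=\{x\in\M:\ \dist(x,\Acc)>\eps\}.
\end{gather*}

\begin{definition}
The pair $(P,\tilde f)$ is an \emph{$(a,b,N)$-sample} of $(\M,f)$ if $\Out$ is $(a,N)$-thin and $\Hole$ is $(b,N)$-thin.
\end{definition}

The values at the outliers are arbitrary. The algorithm is given neither the sets $\Out$ and $\Hole$ nor their decompositions.

Write $\kappa=d-a-b$. In Sections~\ref{sec:test} and~\ref{sec:inference}, $(P,\tilde f)$ is an $(a,b,N)$-sample and
\begin{equation}\label{eq:standing}
\kappa\ge0,\qquad N\le\frac1{C_0}\Big(\frac R\eps\Big)^{\kappa},\qquad C_0\,\eps\le R\le\frac{\tau}{C_0},
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $d$.

\section{The Crossing Test}\label{sec:test}

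\subsection{Definition of the test}

Fix a frame $(o;e_1,\dots,e_d)$ and let $E$ be its affine plane. Split the coordinates $u(z)=(\langle z-o,e_i\rangle)_{i\le d}$ of a point $z\in\R^D$ into three blocks,
\[
u=(u_1,u_2,u_3)\in\R^a\times\R^\kappa\times\R^b .
\]
The \emph{window} of the frame and its \emph{slabs} are
\[
W=\{z:\ |u(z)|_\infty\le5R,\ \dist(z,E)\le R/2\},\qquad W_v=\{z\in W:\ |u_2(z)-v|_\infty\le\eps\},
\]
where $v$ ranges over $J=\eps\Z^\kappa\cap[-R,R]^\kappa$. There are $|J|\ge(R/\eps)^\kappa$ slabs. When $\kappa=0$, the only slab is $W$.

For a finite set $S$, let $K=\Rips_{3\eps}(S\cap W_v)$. Let $K_\partial$ be the subcomplex spanned by the vertices $q$ with $|u_1(q)|\ge2R$. Extend $u_1$ affinely over the simplices. On $K_\partial$ we have
\begin{equation}\label{eq:boundary}
|u_1|\ge2R-3\eps>R.
\end{equation}

\begin{definition}
The set $S$ \emph{crosses} the slab $W_v$ if the map
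\[
(u_1)_*:H_a(K,K_\partial)\longrightarrow H_a(\R^a,\R^a\setminus\{0\})=\Z/2
\]
is nonzero. It \emph{passes the test} if, for the frame defined by some $d+1$ affinely independent points of $S$, it crosses more than half of the slabs.
\end{definition}

For $a=0$, crossing a slab means meeting it. For $a=1$, it means containing a path in the slab, with steps of length at most $3\eps$, from $\{u_1\le-2R\}$ to $\{u_1\ge2R\}$. Crossing and passing are both preserved when points are added to $S$.

\subsection{Guarantees of the test}

We first show that a sparse set cannot decide the vote.

\begin{lemma}\label{lem:sparse}
An $N$-sparse set meets fewer than half of the slabs of any frame.
\end{lemma}

\begin{proof}
Cut $W\cap E$ into $\lceil10\sqrt d\rceil^d$ cubes of diameter at most $R$. The balls of radius $R$ around their centers cover $W$. A ball of radius $\eps$ meets at most $5^\kappa$ slabs. So the set meets at most $5^\kappa\lceil10\sqrt d\rceil^dN$ slabs, which is less than $|J|/2$ by~\eqref{eq:standing}.
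\end{proof}

\begin{lemma}\label{lem:nocross}
If $S\cap W_v$ has weight at most $a$, then $S$ does not cross $W_v$.
\end{lemma}

\begin{proof}
For $a=0$ the set is empty. Otherwise, take a partition as in the definition of weight, and let $\rho$ send each point to a fixed representative of its part. Then $\rho$ is a simplicial map from $(K,K_\partial)$ onto a pair $(K',K'_\partial)$ of abstract complexes. Each simplex of $K$ meets at most $a$ parts. Hence $\dim K'\le a-1$ and $H_a(K',K'_\partial)=0$.

Extend $u_1$ affinely over $K'$. We have $|u_1\circ\rho-u_1|\le R$ on the vertices of $K$, and so on all of $K$. By~\eqref{eq:boundary}, the linear homotopy from $u_1$ to $u_1\circ\rho$ avoids $0$ on $K_\partial$. Thus $(u_1)_*$ factors through the zero group.
\end{proof}

The next lemma finds a cycle that avoids the holes. Call a frame \emph{adapted} if there is a smooth map $\varphi$ from a neighborhood of $[-4R,4R]^d$ to $\M$ with $u\circ\varphi=\mathrm{id}$ and $\dist(\varphi(y),E)\le R/4$ for all $y$. Write $\Hole=\Hole_0\cup\Hole_1$, where $\Hole_0$ has weight at most $b$ and $\Hole_1$ is $N$-sparse.

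\begin{lemma}\label{lem:cross}
In an adapted frame, $\Acc$ crosses every slab $W_v$ that is disjoint from $\Hole_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: collapsing the holes.} Let $U_1,\dots,U_m$ be the open $\eps$-neighborhoods of the parts of $\Hole_0$, and let $z_i$ be a point of the $i$-th part. No point lies in more than $b$ of these neighborhoods. Together with $U_0=\R^D\setminus\overline{\Hole_0}$ they cover $\R^D$. Take a smooth partition of unity $(\chi_i)$ subordinate to this cover, and define $g:\R^D\to\R^b$ by
\[
g(z)=\chi_0(z)\,u_3(z)+\sum_{i\ge1}\chi_i(z)\,u_3(z_i).
\]
Then $|g-u_3|\le R+\eps\le2R$. On $\Hole_0$ the function $\chi_0$ vanishes, so $g(\Hole_0)$ lies in finitely many simplices with at most $b$ vertices each. It therefore has measure zero in $\R^b$. For $b=0$ it is empty.

\emph{Step 2: a fiber of degree one.} Put $\varphi_v(y_1,y_3)=\varphi(y_1,v,y_3)$. By Sard's theorem, $g\circ\varphi_v$ has a regular value $\omega\notin g(\Hole_0)$ with $|\omega|\le R$. Let
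\[
\Sigma=\{(y_1,y_3):\ |y_1|<4R,\ |y_3|<4R,\ g(\varphi_v(y_1,y_3))=\omega\}.
\]
This is a smooth $a$-manifold. Its image under $\varphi_v$ lies in $W_v$ and avoids $\Hole_0$, so it contains no hole. On $\Sigma$ we have $|y_3|\le3R$. Hence the projection $\pr(y_1,y_3)=y_1$ is a proper map from $\Sigma$ to the open ball of radius $4R$ in $\R^a$.

Let $y_1$ be a regular value of $\pr$. Then $\omega$ is a regular value of $y_3\mapsto g(\varphi_v(y_1,y_3))$ on the ball $|y_3|\le4R$. This map is within $2R$ of the identity, so its linear homotopy to the identity avoids $\omega$ on the boundary sphere. Hence $\omega$ has an odd number of preimages. In other words, $\pr$ has degree one modulo $2$.

If $a\ge1$, choose a regular value $t\in(3R,4R)$ of $|y_1|$ on $\Sigma$, and put $\Sigma'=\Sigma\cap\{|y_1|\le t\}$. If $a=0$, put $\Sigma'=\Sigma$, a set with an odd number of points. In both cases $\Sigma'$ is a compact manifold, and $\pr$ sends its fundamental class in $H_a(\Sigma',\partial\Sigma')$ to the generator of $H_a(\R^a,\R^a\setminus\{0\})$.

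\emph{Step 3: moving to the sample.} Triangulate $\Sigma'$ so finely that the image of each simplex under $\varphi_v$ has diameter at most $\eps$. For each vertex $y$, the point $\varphi_v(y)$ is not a hole, so some $q(y)\in\Acc$ lies within $\eps$ of it. This point belongs to $W_v$, because
\[
|u(q(y))|_\infty\le4R+\eps,\qquad \dist(q(y),E)\le R/4+\eps,\qquad |u_2(q(y))-v|_\infty\le\eps .
\]
The vertices of a simplex go to a set of diameter at most $3\eps$. Boundary vertices go to points with $|u_1|\ge3R-\eps\ge2R$. So $q$ is a simplicial map $(\Sigma',\partial\Sigma')\to(K,K_\partial)$, where $K$ is built on $\Acc\cap W_v$. Finally $|u_1\circ q-\pr|\le2\eps$ on $\Sigma'$, so these two maps are homotopic as maps of pairs to $(\R^a,\R^a\setminus\{0\})$. Hence $(u_1)_*\ne0$.
\end{proof}

\begin{proposition}\label{prop:test}
Let $\Lambda=60d$.
\begin{enumerate}
\item[(i)] Every subset of $P$ that passes the test contains an accurate point.
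\item[(ii)] For every $x\in\M$, the set $\Acc\cap B(x,\Lambda R)$ passes the test.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In any frame, more than half of the slabs miss the sparse part of $\Out$, by Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:nocross}, a subset of $\Out$ crosses none of those slabs.

(ii) By Lemmas~\ref{lem:sparse} and~\ref{lem:cross}, $\Acc$ crosses more than half of the slabs of every adapted frame. It remains to find an adapted frame defined by accurate points.

A tangent frame $(x;e_1,\dots,e_d)$ is adapted, by (R3) and~\eqref{eq:standing}. Its window therefore contains an accurate point. Thus every point of $\M$ is within $R_1=6\sqrt d\,R$ of $\Acc$. Put $\ell=8\sqrt d\,R_1=48dR$. By (R3), the points $x+\ell e_i$ are within $R_1$ of $\M$. So there are accurate points $q_0,\dots,q_d$ within $2R_1$ of $x,x+\ell e_1,\dots,x+\ell e_d$. These points are $\ell$-spread.

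Apply Lemma~\ref{lem:plane}(ii) to their affine span, with $\eta=\eps$. The displacement is $O(\eps+R^2/\tau)$, which is at most $R/4$ for large $C_0$. So the frame of $q_0,\dots,q_d$ is adapted. Its window and the points $q_i$ lie within $\ell+2R_1\le\Lambda R$ of $x$.
\end{proof}

\section{Topology Inference with Dense Outliers and Holes}\label{sec:inference}

\subsection{Lipschitz fields}

A single operation now treats both geometric and functional outliers. Put $h=(\Lambda+2)R$.

\begin{center}
\rule{140mm}{0.3mm}\\
\textsc{Crossing filter algorithm}
\end{center}
\begin{enumerate}
\item For each $p\in P$, let $\hat f(p)$ be the least $t$ such that
$\{q\in P\cap B(p,(\Lambda+1)R):\tilde f(q)\le t\}$ passes the test. If there is no such $t$, let $\hat f(p)=+\infty$.
\item Let $L=\{p\in P:\hat f(p)<+\infty\}$.
\item Return the diagram of the nested pairs $\Rips_{2h}(L_\alpha)\hookrightarrow\Rips_{10h}(L_\alpha)$ in degrees $0,\dots,d$.
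\end{enumerate}
\begin{center}\rule{140mm}{0.3mm}\end{center}

\begin{theorem}\label{thm:main}
For each $d$ there is a constant $C_0$ with the following property. Let $\M\subset\R^D$ be a closed smooth $d$-manifold of reach at least $\tau$, let $f$ be $c$-Lipschitz, and let $(P,\tilde f)$ be an $(a,b,N)$-sample of $(\M,f)$. If~\eqref{eq:standing} holds, the diagram $\widehat{\Dgm}$ returned by the algorithm satisfies
\[
d_B\big(\widehat{\Dgm},\Dgm(f)\big)\le s+3000\,d\,cR .
\]
The algorithm needs only $d,a,b,\eps,R$, the values $\tilde f$ and the pairwise distances in $P$. For fixed $d$ it uses $|P|^{O(d)}$ operations on real numbers, whatever the value of $D$.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:nested} with $\sigma=s+4ch$. We have $h\le\tau/50$ by~\eqref{eq:standing}.

Let $p\in L$. By Proposition~\ref{prop:test}(i), some accurate $q\in B(p,(\Lambda+1)R)$ has $\tilde f(q)\le\hat f(p)$. Then $x=\pi(q)$ satisfies $|p-x|\le h$ and $f(x)\le\hat f(p)+s$. This gives (A).

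Let $x\in\M$. By Proposition~\ref{prop:test}(ii), there is an accurate $p\in B(x,\Lambda R)$, and the set $\Acc\cap B(\pi(p),\Lambda R)$ passes the test. This set lies in $B(p,(\Lambda+1)R)$. Each of its points $q$ has $|\pi(q)-x|\le2h$, so $\tilde f(q)\le f(x)+s+4ch$ by (R2). Passing is preserved under adding points, so $\hat f(p)\le f(x)+\sigma$. This gives (B).

The error is therefore at most $s+48ch\le s+3000\,d\,cR$.

For the running time, put $n=|P|$. Step 1 runs at most $n^2$ tests, each over at most $n^{d+1}$ frames. The coordinates $u$ and the distances to $E$ can be computed from pairwise distances. A point lies in at most $3^\kappa$ slabs and $\Acc$ passes the test, so $|J|\le2\cdot3^\kappa n$. Each crossing is decided by linear algebra over $\Z/2$ on the simplices of dimension at most $a$. Step 3 is polynomial in the size of the $(d+1)$-skeleton~\cite{CGOS}.
\end{proof}

For $S\subset\M$, let $S^\eps$ denote the set of points of $\M$ within $\eps$ of $S$. We call $S$ \emph{$\eps$-dense} if $S^\eps=\M$.

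\begin{corollary}\label{cor:half}
Let $P\subset\M$ be $\eps$-dense and let $C_0\eps\le R\le\tau/C_0$. Suppose that $|\tilde f-f|\le s$ outside an unknown set $S\subset P$ of faulty sensors, and that $S^\eps$ has weight at most $w$. If $2w\le d$, the algorithm with $a=b=w$ has error at most $s+3000\,d\,cR$.
\end{corollary}

\begin{proof}
We have $\Out\subset S$ and $\Hole\subset S^\eps$, so the data form a $(w,w,0)$-sample.
\end{proof}

Theorem~\ref{thm:lower}(ii) below shows that the condition $2w\le d$ cannot be relaxed.

\subsection{Smooth fields}

For a smooth field we can interpolate across the faults. The test is now used to certify flat pieces of the graph.

\begin{theorem}\label{thm:smooth}
Assume the hypotheses of Theorem~\ref{thm:main}, with $C_0$ large enough. Suppose also that $f$ is smooth, that $c=1$ and $s\le\eps$, and that the graph $\Gamma\subset\R^{D+1}$ of $f$ has reach at least $\tau$. Given the data and $d,a,b,\eps,R,\tau$, one can compute a finite set within Hausdorff distance $O(\eps+R^2/\tau)$ of $\Gamma$, and a diagram within $O(\eps+R^2/\tau)$ of $\Dgm(f)$. For fixed $d$, the time is polynomial in $|P|$, $D$ and $R/\eps$.
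\end{theorem}

\begin{proof}
Lift each $q\in P$ to $\bar q=(q,\tilde f(q))$. Lifts of accurate points are within $2\eps$ of $\Gamma$. Put $R_2=4\Lambda R$. If $x\in\M$ and $q\in\Acc\cap B(x,\Lambda R)$, then (R2) gives $|\bar q-(x,f(x))|\le R_2$. So Proposition~\ref{prop:test}(ii) implies:
\begin{equation}\label{eq:lift}
\text{for each $z\in\Gamma$, the set $\{q\in\Acc:|\bar q-z|\le R_2\}$ passes the test.}
\end{equation}
Put $\ell=8\sqrt d\,R_2$ and $\delta=\beta(\eps+R^2/\tau)$. The constant $\beta\ge2$ depends on $d$ and is fixed below. We then take $C_0$ so large that $\delta\le R_2$ and that Lemma~\ref{lem:plane} applies to $\Gamma$ for all $\eta\le\delta$.

Consider each frame $(o;e_1,\dots,e_d)$ of $\R^{D+1}$ defined by lifted sample points, with its plane $E$. Put $y_0=o$ and $y_i=o+\ell e_i$. \emph{Accept} the frame if each of the sets
\[
S_i=\{q\in P:\ |\bar q-y_i|\le2R_2,\ \dist(\bar q,E)\le\delta\},\qquad 0\le i\le d,
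\]
passes the test. For each accepted frame, output a $\delta$-net of the disc $E\cap B(o,R_2)$.

\emph{The output is close to $\Gamma$.} For an accepted frame, each $S_i$ contains an accurate point. The lifts of these $d+1$ points are $\ell$-spread, and they lie within $\delta$ of both $E$ and $\Gamma$. By Lemma~\ref{lem:plane}(ii), the disc is within $O(\delta)$ of $\Gamma$.

\emph{$\Gamma$ is close to the output.} Let $z\in\Gamma$. As in Proposition~\ref{prop:test}, a tangent frame at $z$ together with (R3) and~\eqref{eq:lift} gives accurate points whose lifts $\bar q_0,\dots,\bar q_d$ are $\ell$-spread, with $|\bar q_0-z|\le R_2$. Consider their frame, and apply Lemma~\ref{lem:plane} with $\eta=2\eps$. Inside $B(o,3\ell)$, each of $E$ and $\Gamma$ is within $O(\eps+R^2/\tau)$ of the other. We fix $\beta$ so that this bound is at most $\delta-2\eps$.

Each $y_i$ is then within $\delta\le R_2$ of a point $z_i\in\Gamma$. An accurate point whose lift is within $R_2$ of $z_i$ has its lift within $2R_2$ of $y_i$. That lift is also within $2\eps$ of $\Gamma\cap B(o,3\ell)$, hence within $\delta$ of $E$. By~\eqref{eq:lift}, every $S_i$ passes and the frame is accepted. The projection of $z$ onto $E$ lies in the disc, so $z$ is within $2\delta$ of the output.

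The Hausdorff distance is thus at most some $h'=O(\delta)$. Read each output point as a position with a value, and keep the lowest value if a position is repeated. Then (A) and (B) hold with $h=\sigma=h'$, and Lemma~\ref{lem:nested} gives the diagram.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section constants may depend on the manifold, and~\eqref{eq:standing} is not assumed. We first cut $\M$ into layers of weight one and a sparse remainder.

\begin{lemma}\label{lem:layers}
There is a constant $C_\M$ such that, whenever $C_\M\eps\le R\le1/C_\M$, there are subsets $X_1,\dots,X_d$ and $Z_0,\dots,Z_d$ of $\M$ with the following properties.
\begin{enumerate}
\item[(i)] $\M=Z_k\cup X_{k+1}\cup\dots\cup X_d$ for each $0\le k\le d$.
\item[(ii)] The sets $X_1^\eps,\dots,X_d^\eps$ and $Z_0^\eps$ have weight at most $1$.
\item[(iii)] The set $Z_k^\eps$ is $C_\M(R/\eps)^k$-sparse.
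\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth triangulation of $\M$~\cite{Whitehead} with $m$ vertices, and realize it in the standard simplex of $\R^m$. The radial map $y\mapsto y/|y|_\infty$ sends it onto a union $Y$ of $d$-dimensional faces of $[0,1]^m$. This gives a bi-Lipschitz map $\Phi:\M\to Y$. Fix $A\ge1$ with
\[
|x-x'|/A\le|\Phi(x)-\Phi(x')|_\infty\le A|x-x'|.
\]
Choose $\ell\in[R/(2A),R/A]$ with $1/\ell$ an integer. For $y\in\R^m$, let $\delta_1(y)\ge\dots\ge\delta_m(y)$ be the distances from its coordinates to $\ell\Z$, in decreasing order. Each $\delta_i$ is $1$-Lipschitz for $|\cdot|_\infty$, and $\delta_{d+1}=0$ on $Y$. Define
\[
X_i=\Phi^{-1}\{\delta_i-\delta_{i+1}>10A\eps\},\qquad Z_k=\Phi^{-1}\{\delta_{k+1}\le10dA\eps\}.
\]
On $Y$ we have $\delta_{k+1}=\sum_{i=k+1}^d(\delta_i-\delta_{i+1})$, which gives (i).

Suppose that $\delta_i(y)>\delta_{i+1}(y)$. Round to $\ell\Z$ all coordinates of $y$ except the $i$ farthest from it. The rounding is unambiguous, and the result lies in an open $i$-face of the grid $\ell\Z^m$. This face is a locally constant function of $y$ on $\{\delta_i>\delta_{i+1}\}$. Points with the same face are within $\ell$ of each other for $|\cdot|_\infty$.

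On $\Phi(X_i^\eps)$ the gap $\delta_i-\delta_{i+1}$ is at least $8A\eps$. Partition $X_i^\eps$ according to the face. The parts have diameter at most $A\ell\le R$. If $x,x'\in X_i^\eps$ and $|x-x'|\le3\eps$, the gap stays at least $2A\eps$ along the segment from $\Phi(x)$ to $\Phi(x')$. So $x$ and $x'$ lie in the same part, and $X_i^\eps$ has weight at most $1$.

The set $\Phi(Z_k^\eps)$ lies within $(10d+1)A\eps$ of the $k$-skeleton of the grid. For $k=0$, partition it by the nearest vertex. When $R/\eps$ is large, the corresponding parts of $Z_0^\eps$ have diameter at most $R$ and are more than $3\eps$ apart. This completes (ii).

Finally, the part of $\M$ in a ball of radius $R$ has an image of diameter at most $4A^2\ell$. This image comes near a bounded number of $k$-faces. The neighborhood of each face is covered by $O((R/\eps)^k)$ cubes of side $\eps/A$, whose preimages have diameter at most $\eps$. This gives (iii).
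\end{proof}

The lemma also shows how much the positive results tolerate. The set $X=X_{d-w+1}\cup\dots\cup X_d$ has $X^\eps$ of weight at most $w$. Its complement lies in $Z_{d-w}$, which has volume $O((\eps/R)^w)$ by (iii). For $w=\lfloor d/2\rfloor$, Corollary~\ref{cor:half} allows every sensor in $X$ to report an arbitrary value.

\begin{theorem}\label{thm:lower}
Let $\M_0,\M_1\subset\R^D$ be closed smooth $d$-manifolds. There is a constant $C$, depending on them, with the following property. Let $C\eps\le R\le1/C$, and suppose that
\[
a+b>d\qquad\text{or}\qquad N\ge C(R/\eps)^{d-a-b}.
\]
Let $f_0$ and $f_1$ be any Lipschitz functions on $\M_0$ and $\M_1$.
\begin{enumerate}
\item[(i)] Some $(P,\tilde f)$ is an $(a,b,N)$-sample of both $(\M_0,f_0)$ and $(\M_1,f_1)$, with $s=0$.
\item[(ii)] If $\M_0=\M_1$ and $a=b$, then $P$ can be any prescribed finite $\eps$-dense subset of the manifold. Moreover $\Out^\eps$ is then $(a,N)$-thin for both fields.
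\end{enumerate}
In particular, no estimator of the diagram has bounded error, even for constant functions on a known manifold.
\end{theorem}

\begin{proof}
For $j=0,1$ we write $\M_j=U_j\cup V_j$, where $U_j^\eps$ is $(a,N)$-thin and $V_j^\eps$ is $(b,N)$-thin. If $a+b>d$, distribute the $d+1$ sets $Z_0,X_1,\dots,X_d$ of Lemma~\ref{lem:layers}, giving at most $a$ to $U_j$ and at most $b$ to $V_j$. If $\kappa\ge0$, there are exactly $a+b$ sets $X_{\kappa+1},\dots,X_d$. Give $a$ of them to $U_j$, together with $Z_\kappa$, and give the other $b$ to $V_j$.

(i) Choose finite sets $P_j\subset U_j^\eps$ such that each point of $U_j$ is within $\eps$ of $P_j$. By starting from $\eps/2$-nets and perturbing them inside $\M_j$, we may take $P_0$ and $P_1$ disjoint. Let $P=P_0\cup P_1$, with $\tilde f=f_j$ on $P_j$. For the field $(\M_j,f_j)$, all points of $P_j$ are accurate. So $\Out\subset U_{1-j}^\eps$ and $\Hole\subset V_j$, as required.

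(ii) Write $U,V$ for $U_0,V_0$. Let $\tilde f=f_1$ on $P\cap U$ and $\tilde f=f_0$ on the rest of $P$. For $f_0$ we have $\Out\subset U$, and for $f_1$ we have $\Out\subset V$. In both cases $\Out^\eps$ is thin, and it contains $\Hole$ because $P$ is $\eps$-dense.
\end{proof}

Below the threshold, the error in Theorem~\ref{thm:main} has the right order.

\begin{proposition}\label{prop:error}
Let $a+b\ge1$. Every estimator has bottleneck error at least $s+cR/4$ on some $(a,b,0)$-sample of some $c$-Lipschitz function on $\M$.
\end{proposition}

\begin{proof}
Fix $x_0\in\M$. The set $U=\{x\in\M:|x-x_0|<R/2\}$ has weight at most $1$. Put
\[
f_0(x)=s,\qquad f_1(x)=-s-c\max(0,R/2-|x-x_0|).
\]
Take a finite $\eps$-net of $\M\setminus U$ and give it the value $0$, which is accurate for both functions. If $b\ge1$, this is a common sample. If $a\ge1$, add two disjoint finite $\eps$-nets of $U$, carrying the values of $f_0$ and of $f_1$. We again get a common sample.

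The minimum of a function is the earliest birth among its infinite bars of degree $0$. Hence $d_B(\Dgm(f_0),\Dgm(f_1))\ge2s+cR/2$, and any answer is at least half this far from one of the two diagrams.
\end{proof}

Two limitations remain. The algorithms must be given the scales and the weights. Also, the constant $C_0$ grows quickly with $d$, and we have located the threshold in $N$ only up to constant factors.

\appendix
\section{Comparison with Other Noise Models}\label{app:models}

\paragraph*{Density and majority conditions.}
Let $d_\mu$ be the distance to the empirical measure of $P$ for a fixed mass parameter. It is the root mean square distance to a fixed number of nearest neighbors. It is $1$-Lipschitz and at least $\dist(\cdot,P)$~\cite{CCM}. With threshold $2\eps_0$, the filters of~\cite{BCDFOW} keep the set $P'=\{p\in P:d_\mu(p)\le2\eps_0\}$, and replace each value by the median over the $k$ nearest neighbors.

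Let $\Out^*$ consist of the points $p\in P'$ such that $\dist(p,\M)>3\eps_0$, or such that at most half of the $k$ nearest neighbors have values within $s$ of $f(\pi(p))$. Let $\Hole^*$ consist of the points $x\in\M$ such that $d_\mu(x)>\eps_0$, or such that a nearest point of $P$ lies in $\Out^*$. The hypotheses of the combined theorem of~\cite{BCDFOW} make both sets empty.

Take $\eps=3\eps_0$. After filtering, every point of $P'\setminus\Out^*$ is accurate. If $x\in\M\setminus\Hole^*$, a nearest sample point $p$ has $|p-x|\le\eps_0$ and $d_\mu(p)\le2\eps_0$, so it is kept and is accurate. The filtered data therefore have $\Out\subset\Out^*$ and $\Hole\subset\Hole^*$. Theorem~\ref{thm:main} applies to them whenever $\Out^*$ is $(a,N)$-thin, $\Hole^*$ is $(b,N)$-thin and~\eqref{eq:standing} holds. If both sets are empty and $\eps_0\le\tau/(3C_0^2)$, the choice $R=C_0\eps$ gives the error $s+O(c\eps_0)$ of~\cite{BCDFOW}.

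\paragraph*{A bounded number of corruptions.}
Start from accurate points that leave no hole. Let an adversary delete at most $m$ of them and insert at most $m$ arbitrary points, where $m\ge1$. Each of $\Out$ and $\Hole$ is covered by $m$ balls of radius $\eps$, so we have a $(0,0,m)$-sample. The choice $R=C_0\eps m^{1/d}$ gives the error $s+O(c\eps m^{1/d})$, provided that $R\le\tau/C_0$.

\paragraph*{Random bursts.}
Let $\M$ be the flat torus $(\R/\Z)^d$ with $d\ge2$, isometrically embedded in $\R^{2d}$. Suppose that sensors fail, with adversarial values, inside the geodesic balls of radius $r$ around a Poisson process of intensity $\lambda r^{-d}$. Assume that $\lambda$ is below the critical intensity for percolation of unit balls in $\R^d$. Choose $\theta>0$ such that $\lambda(1+5\theta)^d$ is still subcritical, and let the network be $\eps$-dense with $\eps=\theta r$.

Subcritical cluster diameters have exponential tails~\cite{MR}. So, with probability tending to one as $r\to0$, all components of the union of the balls of radius $r+5\eps$ have diameter at most $R=C'r\log(1/r)$, where $C'$ depends on $d,\lambda,\theta$. For small $r$, two points of the $\eps$-neighborhood of the faulty set at distance at most $3\eps$ lie in a common enlarged ball. This neighborhood therefore has weight at most $1$, and Corollary~\ref{cor:half} gives the error $s+O(cr\log(1/r))$. For $d=2$, numerical estimates put the covered fraction at the critical intensity at about $0.676$~\cite{MM}, so this range includes random faults that affect two thirds of the domain.

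\end{document}
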